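\documentclass[12pt,a4paper,leqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}{\partial_t}
\newcommand{\dn}{\partial_{\bf n}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bQ}{\overline Q}
\newcommand{\bO}{\overline\Omega}
\newcommand{\bu}{\overline u}
\newcommand{\bp}{\overline\varphi}
\newcommand{\bmu}{\overline\mu}
\newcommand{\bs}{\overline\sigma}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
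\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\fm}{\mathfrak m}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\step}[1]{\medskip\noindent\underline{\sc #1:}\ \ }

\title{\bf Uniform tracking and measure-valued controls\\
for a diffuse interface model of tumor growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We consider the three-dimensional tumor model of Hawkins-Daarud et al., which
couples a non-viscous Cahn--Hilliard equation with a regular potential to a
controlled nutrient equation. Colli, Gilardi, Rocca and Sprekels derived
first-order optimality conditions for bounded controls and $L^2$ tracking, and
left $L^\infty$ tracking open. We obtain such conditions for $L^\infty$ tracking
under their assumptions on the state system. We also admit Radon measures as
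controls. Suppose that the proliferation function is nonnegative and grows at
most linearly, and that the potential is semiconvex, bounded below and has power
growth of any order. Then every finite measure generates a unique state, and the
tumor fraction depends differentiably on the measure in the uniform norm. If the
proliferation function is also bounded away from zero, the potential may grow
arbitrarily fast. The adjoint system has measure data, but the adjoint variable
in the optimality condition is H\"older continuous, with the sharp parabolic
exponent $1/2$. Finally, if only the total dose is constrained or penalized, the
cost contains a space-time $L^2$ term with a constant target, and the
proliferation function is positive and of class $C^2$, then all optimal controls
are singular measures.

\medskip\noindent
{\bf AMS (MOS) subject classification:} 35K61, 35R06, 49J20, 49K20, 49K35, 92C50.

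\section{Introduction}

Throughout, $\Omega$ is a bounded smooth domain in $\RR^3$ with outward normal
derivative $\dn$. For a given $T>0$ we write $Q:=\Omega\times(0,T)$ and
$\Sigma:=\partial\Omega\times(0,T)$, and $\cM:=C^0(\bQ)'$ is the space of finite
Radon measures on $\bQ$ with the total variation norm. Our subject is the
following problem.

\medskip\noindent
{\bf (CP)} \ Minimize ${\cal J}(\vp,u):=\Phi(\vp)+j(u)$ over $u\in\cM$, where
\begin{align}\label{cost}
\Phi(\vp):={}&\frac{\beta_Q}2\int_Q|\vp-\vp_Q|^2
 +\frac{\beta_\Omega}2\int_\Omega|\vp(T)-\vp_\Omega|^2\\
&+\gamma_Q\max_{\bQ}|\vp-\vp_Q|+\gamma_\Omega\max_{\bO}|\vp(T)-\vp_\Omega|
\nonumber
\end{align}
and $\vp$ is determined by the state system
\begin{align}
&\pt\vp-\Delta\mu=P(\vp)(\sigma-\mu),\qquad \mu=-\Delta\vp+F'(\vp)
 &&\text{in }Q,\label{ss1}\\
&\pt\sigma-\Delta\sigma=-P(\vp)(\sigma-\mu)+u&&\text{in }Q,\label{ss2}\\
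&\dn\vp=\dn\mu=\dn\sigma=0&&\text{on }\Sigma,\label{ss3}\\
&\vp(0)=\vp_0,\qquad\sigma(0)=\sigma_0&&\text{in }\Omega.\label{ss4}
\end{align}

The system goes back to \cite{HZO}. Its unknowns are the tumor fraction $\vp$,
the chemical potential $\mu$ and the nutrient $\sigma$. The function $F$ is
usually a double well, $P$ describes proliferation, and $u$ is a supply of
nutrient or of a drug. The weights in \eqref{cost} are nonnegative. The convex
functional $j:\cM\to[0,+\infty]$ contains both the price of the control and the
constraints on it. We have two examples in mind:
\begin{align}
j_{\rm box}(u)&:=\frac{\beta_u}2\int_Q|u|^2
 &&\text{if $u\in L^\infty(Q)$ and $u_{\min}\le u\le u_{\max}$},\label{jbox}\\
j_{\rm dose}(u)&:=\kappa\,\|u\|_{\cM}&&\text{if }\|u\|_{\cM}\le B,\label{jdose}
\end{align}
with the value $+\infty$ otherwise. Here $\beta_u,\kappa\ge0$, $B>0$, and
$u_{\min}\le u_{\max}$ belong to $L^\infty(Q)$. The second example limits only
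the total dose, so it allows instantaneous administration and injection at single
points.

The uncontrolled system was analyzed in \cite{FGR}. Colli, Gilardi, Rocca and
Sprekels \cite{CGRS} treated {\bf (CP)} with $\gamma_Q=\gamma_\Omega=0$ and
$j=j_{\rm box}$, for potentials that grow with a power less than six. Their main
result is a first-order necessary condition. They observed that tracking in the
uniform norm would be preferable for the patient, and left this case open because
of the measures that appear in the adjoint system. Cavaterra, Rocca and Wu
\cite{CRW} extended the result to a free treatment time, with the same growth
conditions, and again listed uniform tracking as open.

Much of the later work concerns relaxed or modified systems. It covers
treatment times \cite{GLR}, singular potentials and chemotaxis \cite{Si,CSS1},
second-order conditions \cite{EK,CSS2}, sparsity \cite{ST} and hyperbolic
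relaxation \cite{CRS}. In these papers the tracking terms are integrals and the
controls are functions. Tracking at finitely many points was studied for a
Cahn--Hilliard--Navier--Stokes system in \cite{DG}, and sources of low regularity
for a two-dimensional viscous phase field system in \cite{Pe}. For second-order
parabolic equations, both adjoint equations with measure data \cite{Ca} and
measure-valued controls \cite{AQ,CCK,CK} are well developed. We follow \cite{AQ}
in treating measures by variation of constants, and the support condition in
Corollary~\ref{cor}(ii) is of the kind found in \cite{CCK,CK}. We know of no
earlier result on uniform tracking or on measure-valued controls for
\eqref{ss1}--\eqref{ss4}.

For $F\in C^3(\RR)$ and $P\in C^1(\RR)$ we prove the following.
\begin{enumerate}
\item[(i)] The set $\cO$ of measures for which the state system is solvable, in a
class where $\vp$ is continuous, is open. On $\cO$ the control-to-state mapping is
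continuously differentiable, and first-order conditions for {\bf (CP)} hold with
an adjoint variable $r\in C^{1/2,1/4}(\bQ)$ (Theorems~\ref{diff}, \ref{adj} and
\ref{foc}). Under the assumptions of \cite{CGRS} one has $L^2(Q)\subset\cO$.
Thus Theorem~\ref{foc} contains \cite[Thm.~4.3]{CGRS} and answers the question
above.
\item[(ii)] If $0\le P(s)\le C(1+|s|)$ and $F$ is semiconvex and bounded below,
then $\cO=\cM$, provided that either $\inf P>0$ or $F$ has power growth of some
order (Theorem~\ref{global}). The order need not be less than six.
\item[(iii)] Let $j=j_{\rm dose}$ and $\beta_Q>0$, let $\vp_Q$ be constant (for
instance, healthy tissue), and let $P\in C^2(\RR)$ be positive. Then every locally
optimal control is singular with respect to Lebesgue measure
(Theorem~\ref{sing}). So measures cannot be avoided in this problem.
\end{enumerate}
Remark~\ref{sharp} shows that the parabolic H\"older exponent in (i) is optimal,
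and that (ii) fails in dimension four. We do not treat logarithmic potentials, and
we do not know whether $\cO=\cM$ for the superlinear functions $P$ allowed
in~\cite{CGRS}.

There are two main difficulties. The first is that the control and the derivative
of the cost are both measures, so that $\vp$ and $r$ must both be continuous. This
is possible because $u$ reaches $\vp$ only through a second-order equation
followed by a fourth-order one. The second is the a priori bound for $\vp$ in
$L^\infty(Q)$. Such a bound is usually derived from an estimate of $\mu$ in
$L^\infty(0,T;H^1(\Omega))$, whose proof uses $u\in L^2(Q)$; see \cite{CRW}. We
prove instead that $\int_I\|\mu\|_{H^1(\Omega)}^2\le C|I|^{1/2}$ for all time
intervals $I$. The proof combines the contraction property of monotone evolution
equations \cite{Br} with an iteration of Campanato type, and this step puts no
upper bound on the growth of $F$.

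\paragraph{Plan of the paper.} Section 2 contains the hypotheses and the analysis
of the state system. Section 3 deals with the control-to-state mapping. Existence
of optimal controls, the optimality conditions and the singularity theorem are
proved in Section 4.

\medskip
We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and put
\[
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad
W:=\{v\in H^2(\Omega):\dn v=0\},\quad X:=L^1(\Omega)+V'\subset W'.
\]
Let $A:=I-\Delta$ with Neumann conditions. We use the norms $\|Av\|_H$,
$\|A^{1/2}v\|_H$ and $\|A^{-1/2}v\|_H$ on $W$, $V$ and $V'$. Recall that
$V\subset L^6(\Omega)$, $L^{6/5}(\Omega)\subset V'$ and
$W\subset W^{1,6}(\Omega)\subset C^{1/2}(\bO)$. By Agmon's inequality and
interpolation,
\begin{equation}\label{agmon}
\|v\|_\infty\le C\|v\|_V^{1/2}\|v\|_W^{1/2}\le C\|v\|_{V'}^{1/6}\|v\|_W^{5/6}
\qquad\forall\,v\in W.
\end{equation}
Let $E(t):=e^{-tA^2}$. The spectral theorem gives
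$\|A^sE(t)\|_{H\to H}\le C_st^{-s/2}$ for $s\ge0$. By \eqref{agmon}, $E(t)$ maps
$H$ into $C^0(\bO)$ with norm at most $Ct^{-3/8}$. By duality, it maps measures on
$\bO$ into $H$ with the same bound. Hence, for $0<t\le T$,
\begin{equation}\label{E}
\|E(t)f\|_W\le Ct^{-7/8}\|f\|,\qquad \|E(t)f\|_\infty\le Ct^{-3/4}\|f\|,
\end{equation}
where $\|f\|$ is either the norm in $X$ or the total variation of a measure
on~$\bO$.

The kernel $\Gamma(t,x,y)$ of the Neumann heat semigroup $e^{t\Delta}$ is
nonnegative, symmetric, continuous for $t>0$, and has unit mass. For $0<t\le T$
and $1\le s\le\infty$ we have the standard estimates
\begin{align}
&\|\Gamma(t,\cdot,y)\|_s\le Ct^{-\frac32(1-\frac1s)},\qquad
 \|e^{t\Delta}v\|_W\le Ct^{-1/2}\|v\|_V,\label{heat}\\
&\|e^{t\Delta}v\|_{C^{1/2}(\bO)}+t^{-1/4}\|e^{t\Delta}v-v\|_\infty
 \le C\|v\|_{C^{1/2}(\bO)};\label{holder}
\end{align}
see \cite[Sec.~3.1]{Lu} for the last one. Finally, we set
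\[
(\cE f)(t):=\int_0^tE(t-s)f(s)\dd s,\qquad
(\cK u)(x,t):=\int_{\bO\times[0,t)}\Gamma(t-\tau,x,y)\dd u(y,\tau),
\]
where functions in $L^1(Q)$ are regarded as elements of $\cM$.

\section{General assumptions and results on the state system}

The following three hypotheses are in force everywhere.
\begin{description}
\item[(H1)] $\beta_Q,\beta_\Omega,\gamma_Q,\gamma_\Omega\ge0$, $\vp_Q\in L^2(Q)$
and $\vp_\Omega\in H$. Moreover, $\vp_Q\in C^0(\bQ)$ if $\gamma_Q>0$, and
$\vp_\Omega\in C^0(\bO)$ if $\gamma_\Omega>0$.
\item[(H2)] $j:\cM\to[0,+\infty]$ is convex and sequentially weakly star lower
semicontinuous, and $\dom j:=\{j<+\infty\}$ is nonempty and bounded.
\item[(H3)] $F\in C^3(\RR)$, $P\in C^1(\RR)$, $\vp_0\in W$ and
$\sigma_0\in L^1(\Omega)$.
\end{description}
Both \eqref{jbox} and \eqref{jdose} satisfy (H2). The next two hypotheses are
alternative conditions for global solvability, and we assume them only where we
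say so.
\begin{description}
\item[(H4)] There are constants $L,C_0>0$ such that $F\ge0$, $F''\ge-L$ and
$0\le P(s)\le C_0(1+|s|)$ on $\RR$. In addition, one of the following holds:
\begin{enumerate}
\item[(a)] $\inf P>0$;
\item[(b)] for some $\alpha\ge2$ and all $s\in\RR$,
\[
|F'(s)|\le C_0(1+|s|^{\alpha-1}),\qquad |s|^\alpha\le C_0(1+s^2+F(s)).
\]
\end{enumerate}
\item[(H5)] $\vp_0\in W\cap H^3(\Omega)$ and $\sigma_0\in V$. The function
$P\in C^{1,1}_{\rm loc}(\RR)$ is nonnegative, with $|P'(s)|\le C(1+|s|^3)$.
Moreover, $F=F_0+F_1$ with $F_0,F_1\in C^4(\RR)$ and $F_1''$ bounded, and for some
$\alpha\in[2,6)$ and $c,C>0$,
\[
c(1+|s|^{\alpha-2})\le F_0''(s)\le C(1+|s|^{\alpha-2}),\qquad F(s)\ge c|s|-C.
\]
\end{description}
Since a constant may be added to $F$, the condition $F\ge0$ only means that $F$ is
bounded below. Hypothesis (H5) is the setting of \cite{CGRS}. Its potentials
satisfy the conditions on $F$ in (H4)(b).

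Let $u\in\cM$. We call $(\vp,\mu,\sigma)$ a \emph{solution} of
\eqref{ss1}--\eqref{ss4} if
\[
\vp\in C^0([0,T];W),\qquad \mu=-\Delta\vp+F'(\vp),\qquad
\sigma\in L^\infty(0,T;L^1(\Omega)),
\]
and if, with $R:=P(\vp)(\sigma-\mu)$,
\begin{align*}
-\int_Q(\vp\,\pt v+\mu\,\Delta v)&=\int_\Omega\vp_0v(0)+\int_QRv,\\
-\int_Q\sigma(\pt v+\Delta v)&=\int_\Omega\sigma_0v(0)-\int_QRv+\int_{\bQ}v\dd u
\end{align*}
for all $v\in C^1([0,T];D(A^2))$ with $v(T)=0$. In particular,
$\vp\in C^0(\bQ)$. We denote by $\cO$ the set of all $u\in\cM$ for which a
solution exists.

We split off the rough part of the nutrient by writing
\[
\sigma=w+\vt,\qquad w=w_u:=e^{t\Delta}\sigma_0+\cK u .
\]
Let $\widehat u$ be the time marginal of $|u|+|\sigma_0|\otimes\delta_0$. By
\eqref{heat},
\[
\|w(t)\|_s\le C\int_{[0,t)}(t-\tau)^{-\frac32(1-\frac1s)}\dd\widehat u(\tau).
\]
The exponent is $-1/4$ for $s=6/5$ and $-3/4$ for $s=2$. Minkowski's inequality
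therefore gives, for every interval $I\subset(0,T)$,
\begin{align}\label{w}
&\|w\|_{L^\infty(0,T;L^1(\Omega))}+\|w\|_{L^1(0,T;H)}
+\|w\|_{L^{8/3}(0,T;L^{6/5}(\Omega))}\\
&\qquad+|I|^{-1/4}\|w\|_{L^2(I;L^{6/5}(\Omega))}
\le C\bigl(\|\sigma_0\|_1+\|u\|_{\cM}\bigr).\nonumber
\end{align}

Put $g(s):=F'(s)-s$, $\cX:=C^0([0,T];W\times H)$ and
$\cZ:=L^{16}(0,T;L^1(\Omega))$. For $(\vp,\vt)\in\cX$ and $w\in\cZ$, define
\begin{gather*}
\mu:=A\vp+g(\vp),\qquad R:=P(\vp)(w+\vt-\mu),\\
\cN(\vp,\vt,w):=\bigl(\cE(-Ag(\vp)+\mu+R),\,-\cK R\bigr).
\end{gather*}
Products of a function of time and an eigenfunction of $A$ span a dense set of
test functions. Testing with them shows that the state system is equivalent to
\begin{equation}\label{mild}
(\vp,\vt)=(E(\cdot)\vp_0,0)+\cN(\vp,\vt,w)\quad\text{in }\cX
\end{equation}
with $w=w_u$.

\begin{theorem}\label{local}
Assume {\rm (H3)}.
\begin{enumerate}
\item[\rm(i)] Let $(\vp_i,\vt_i)$ solve \eqref{mild} with data
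$(\vp_{0,i},w_i)\in W\times\cZ$, and let
$\|(\vp_i,\vt_i)\|_{\cX}\le K$ and $\|w_i\|_{\cZ}\le K$ for $i=1,2$. Then
\begin{equation}\label{lip}
\|(\vp_1-\vp_2,\vt_1-\vt_2)\|_{\cX}
\le C_K\bigl(\|\vp_{0,1}-\vp_{0,2}\|_W+\|w_1-w_2\|_{\cZ}\bigr).
\end{equation}
In particular, solutions are unique.
\item[\rm(ii)] The data for which \eqref{mild} is solvable form an open subset of
$W\times\cZ$, on which the solution depends continuously on the data. In
particular, $\cO$ is open in $\cM$.
\item[\rm(iii)] If {\rm (H5)} holds, then $L^2(Q)\subset\cO$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $t^{-7/8}$ lies in $L^{16/15}(0,T)$. By \eqref{E} and \eqref{heat},
the operators $\cE:L^{16}(0,T;X)\to C^0([0,T];W)$ and $\cK:\cZ\to C^0([0,T];H)$
are bounded; continuity in time follows by approximation with smooth data. The
maps $\vp\mapsto g(\vp),\,g'(\vp),\,P(\vp)$ are of class $C^1$ on $C^0(\bQ)$. Since
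$\nabla g(\vp)=g'(\vp)\nabla\vp$, the map $\vp\mapsto g(\vp)$ is also $C^1$ from
$C^0([0,T];W)$ into $C^0([0,T];V)$. Hence $\cN:\cX\times\cZ\to\cX$ is of class
$C^1$.

Let $\cN'$ be its derivative with respect to $(\vp,\vt)$, at a point where
$\|(\vp,\vt)\|_{\cX}\le K$ and $\|w\|_{\cZ}\le K$. For $y\in\cX$ we have
\[
\|(\cN'y)(t)\|_{W\times H}\le
C_K\int_0^t(t-s)^{-7/8}\bigl(1+\|w(s)\|_1\bigr)\|y(s)\|_{W\times H}\dd s .
\]
Give $\cX$ the equivalent norm $\sup_te^{-\omega t}\|y(t)\|_{W\times H}$. By
H\"older's inequality, the norm of $\cN'$ is then at most
$C_K\|t^{-7/8}e^{-\omega t}\|_{L^{16/15}(0,T)}$. This is less than $1/2$ for a
large $\omega$ that depends only on $K$. Since $\cN$ is Lipschitz continuous in $w$
on bounded sets, \eqref{lip} follows. Moreover, $I-\cN'$ is invertible, and the
implicit function theorem gives (ii).

Under (H5), \cite[Thm.~2.1]{CGRS} provides for each $u\in L^2(Q)$ a strong
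solution with $\vp\in H^1(0,T;V)\cap L^\infty(0,T;W\cap H^3(\Omega))$ and
$\sigma\in C^0([0,T];V)$. It is a solution in our sense, which proves (iii).
\end{proof}

\begin{theorem}\label{global}
Assume {\rm (H3)} and {\rm (H4)}. Then $\cO=\cM$, and the solution satisfies
\[
\|\vp\|_{C^0([0,T];W)}+\|\sigma-w_u\|_{C^0([0,T];H)}\le K^*,
\]
where $K^*$ depends only on $\Omega$, $T$, $F$, $P$ and an upper bound for
$\|\vp_0\|_W+\|\sigma_0\|_1+\|u\|_{\cM}$.
\end{theorem}

\begin{proof}
We first prove the bound for a given solution. The constants $C$ have the same
dependence as $K^*$, and $C_\eps$ may also depend on $\eps$. In particular, they
do not depend on the finite number
\[
M:=1+\|\vp\|_{C^0(\bQ)}.
\]
By \eqref{w}, $R\in L^2(0,T;V')$. Linear variational theory, applied to the two
equations in \eqref{mild}, gives
\[
\vp\in H^1(0,T;V')\cap L^2(0,T;D(A^{3/2})),\qquad
\vt\in H^1(0,T;V')\cap L^2(0,T;V).
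\]
Hence $\mu\in L^2(0,T;V)$. As $\vp$ is bounded, the chain rules used below follow
by mollification in time.

\step{First estimate}
Put $m:=\mu-\vt$, let $m_\Omega$ be its mean value over $\Omega$, and set
\begin{gather*}
Y:=1+\tfrac12\|\nabla\vp\|_2^2+\int_\Omega F(\vp)+\tfrac12\|\vt\|_2^2,\\
\cD:=\|\nabla\mu\|_2^2+\|\nabla\vt\|_2^2+\int_\Omega P(\vp)m^2 .
\end{gather*}
Testing $\pt\vp-\Delta\mu=R$ by $\mu$ and $\pt\vt-\Delta\vt=-R$ by $\vt$, we find
\begin{equation}\label{energy}
Y'+\cD=\int_\Omega P(\vp)\,w\,(m-m_\Omega)+m_\Omega\int_\Omega P(\vp)\,w .
\end{equation}
The integral of $\vp+\vt$ is constant in time, so $\|\vp\|_V^2\le CY$. Testing the
definition of $\mu$ by $-\Delta\vp$ gives
\begin{equation}\label{lap}
\|\Delta\vp\|_2^2\le\|\nabla\mu\|_2\|\nabla\vp\|_2+L\|\nabla\vp\|_2^2 .
\end{equation}
Thus $\|\vp\|_W^2\le CY^{1/2}(\cD+Y)^{1/2}$. By \eqref{agmon} and the linear growth
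of $P$, we get $\|P(\vp)\|_\infty\le CY^{3/8}(\cD+Y)^{1/8}$. Since
$\|m-m_\Omega\|_6\le C\cD^{1/2}$, the first term on the right of \eqref{energy} is
at most
\[
C\|w\|_{6/5}\,Y^{3/8}(\cD+Y)^{5/8}\le\tfrac14(\cD+Y)+C\|w\|_{6/5}^{8/3}\,Y .
\]
In case (a) of (H4) we have $|m_\Omega|\le C\cD^{1/2}$, and the second term obeys
the same bound. In case (b) we have $\|\vp\|_\alpha^\alpha\le CY$. Since $m$ has
the same mean value as $F'(\vp)-\vt$ and $\alpha\ge2$, it follows that
$|m_\Omega|\le CY^{1-1/\alpha}$ and $\|P(\vp)\|_2\le CY^{1/\alpha}$. The second
term is then at most $C\|w\|_2Y$. In both cases, \eqref{w} and Gronwall's lemma
yield
\begin{equation}\label{est1}
\|\vp\|_{L^\infty(0,T;V)}+\|\vt\|_{L^\infty(0,T;H)}+\|\nabla\mu\|_{L^2(Q)}\le C .
\end{equation}

\step{Second estimate}
The function $G(s):=F(s)+Ls^2/2$ is convex. Put
\[
\nu:=-\Delta\vp+G'(\vp)=\mu+L\vp .
\]
The usual test by $G'(\vp)^5$ gives $\|G'(\vp)\|_6\le\|\nu\|_6$. By \eqref{est1},
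the set $\{|\vp(t)|>K\}$ has measure at most $CK^{-2}$. We split $\Omega$ into this
set and its complement and use H\"older's inequality. For every $K>0$, this gives
\[
\|\nu\|_{V'}\le C+C\|G'(\vp)\|_{6/5}
\le C+C\max_{|s|\le K}|G'(s)|+CK^{-4/3}\|\nu\|_V .
\]
Since $\|\nu\|_H^2\le\|\nu\|_V\|\nu\|_{V'}$, we obtain
\begin{equation}\label{low}
\|\nu\|_H\le\eps\|\nu\|_V+C_\eps\quad\text{a.e. in $(0,T)$, for every }\eps>0 .
\end{equation}
With \eqref{est1}, this bounds $\nu$ in $L^2(0,T;V)$. We now write \eqref{ss1} as
\begin{equation}\label{flow}
\pt\vp+A\nu=f,
\end{equation}
where $f:=R+\mu+LA\vp$. We have
$\|R\|_{6/5}\le\|P(\vp)\|_\infty\|w\|_{6/5}+\|P(\vp)\|_3\|m\|_2$, and hence
\[
\|f\|_{V'}\le CM\|w\|_{6/5}+C(1+\|\nu\|_H).
\]

To avoid a separate argument at $t=0$, we put $\vp(t):=E(|t|)\vp_0$ for
$-T\le t<0$. For these times we define $\nu:=-\Delta\vp+G'(\vp)$, and we define $f$
by \eqref{flow}. The spectral theorem gives $\|\vp(t)\|_W\le C$ and
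$\|\nu(t)\|_V+\|f(t)\|_{V'}\le C|t|^{-1/4}$ for $t<0$. In view of \eqref{w},
\eqref{lap} and \eqref{low}, we conclude that
\begin{gather}
\int_{-T}^T\|\nu\|_V^2\le C,\qquad
\|\vp\|_W^2\le C(1+\|\nu\|_V)\quad\text{a.e. in }(-T,T),\label{est2}\\
\int_I\|f\|_{V'}^2\le\eps\int_I\|\nu\|_V^2+C_\eps M^2|I|^{1/2}\label{estf}
\end{gather}
for all intervals $I\subset(-T,T)$ and all $\eps>0$.

\step{Third estimate}
Fix $t\in[0,T]$. For $0<k\le T$, put
\[
D(k):=\int_{t-k}^t\|\nu\|_V^2,\qquad N(k):=\int_{t-k}^t\|f\|_{V'}^2 .
\]
We claim that
\begin{equation}\label{decay}
D(\theta k)\le128\bigl(\theta D(k)+\theta^{-1}N(k)\bigr)
\qquad\text{for }0<\theta\le1/4 .
\end{equation}

Let $0<\delta\le2\theta k$ and $d(s):=\vp(s)-\vp(s-\delta)$. Subtract from
\eqref{flow} its translate by $\delta$, and take the scalar product in $V'$ with
$d$. By convexity, $(\nu(s)-\nu(s-\delta),d(s))_H\ge0$. Hence, for
$t-k/2<s<t$,
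\[
\|d(t)\|_{V'}\le\|d(s)\|_{V'}+2\int_{t-k}^t\|f\|_{V'}
\le\|d(s)\|_{V'}+2(kN(k))^{1/2}.
\]
Moreover,
\[
\int_{t-k/2}^t\|d(s)\|_{V'}\dd s\le\delta\int_{t-k}^t\|\pt\vp\|_{V'}
\le\delta k^{1/2}\bigl(D(k)^{1/2}+N(k)^{1/2}\bigr).
\]
Averaging over $s$, we obtain, for all such $\delta$,
\begin{equation}\label{osc}
\|\vp(t)-\vp(t-\delta)\|_{V'}\le
\Xi:=k^{1/2}\bigl(4\theta D(k)^{1/2}+3N(k)^{1/2}\bigr).
\end{equation}

Next, consider the convex functional
$\Psi(v):=\frac12\|\nabla v\|_2^2+\int_\Omega G(v)$. Testing \eqref{flow} by $\nu$
gives $2\frac{\rm d}{{\rm d}s}\Psi(\vp)+\|\nu\|_V^2\le\|f\|_{V'}^2$. By convexity
and \eqref{osc}, for almost every $s\in(t-2\theta k,t)$,
\begin{align*}
y(s):=\int_s^t\|\nu\|_V^2-N(k)&\le2\bigl(\Psi(\vp(s))-\Psi(\vp(t))\bigr)\\
&\le2(\nu(s),\vp(s)-\vp(t))_H\le2\,\Xi\,\|\nu(s)\|_V .
\end{align*}
Suppose that $y(t-\theta k)>0$. Then $y>0$ on $[t-2\theta k,t-\theta k]$. Since
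$y'=-\|\nu\|_V^2$, we have $(1/y)'\ge1/(4\Xi^2)$ on this interval. Integration gives
$y(t-\theta k)\le4\Xi^2/(\theta k)$, which is trivially true also when
$y(t-\theta k)\le0$. Therefore
\[
D(\theta k)\le N(k)+128\,\theta D(k)+72\,\theta^{-1}N(k),
\]
and \eqref{decay} follows.

Now choose $\theta=2^{-18}$, and take $\eps=\theta^2$ in \eqref{estf}. Since
$256\,\theta=\frac12\theta^{1/2}$, we get
\[
(\theta k)^{-1/2}D(\theta k)\le\tfrac12\,k^{-1/2}D(k)+CM^2 .
\]
We iterate, starting from $k=T$, where \eqref{est2} applies. As $D$ is
nondecreasing, we obtain $D(k)\le CM^2k^{1/2}$ for all $k\in(0,T]$. By
\eqref{flow} and \eqref{estf},
\begin{equation}\label{morrey}
\int_{t-k}^t\bigl(\|\nu\|_V^2+\|\pt\vp\|_{V'}^2\bigr)\le CM^2k^{1/2}
\qquad\forall\,t\in[0,T],\ k\in(0,T].
\end{equation}

\step{Fourth estimate}
Fix $t\in[0,T]$ and put $k_i:=2^{-i}T$ for $i\ge0$. By \eqref{morrey} and
\eqref{est2}, there are times $t_i\in(t-k_i,t)$ with
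$\|\vp(t_i)\|_W\le CM^{1/2}k_i^{-1/8}$. Estimate \eqref{morrey} also gives
$\|\vp(t_{i+1})-\vp(t_i)\|_{V'}\le CMk_i^{3/4}$. By \eqref{agmon},
\[
\|\vp(t_{i+1})-\vp(t_i)\|_\infty
\le C\bigl(Mk_i^{3/4}\bigr)^{1/6}\bigl(M^{1/2}k_i^{-1/8}\bigr)^{5/6}
=CM^{7/12}k_i^{1/48}.
\]
These bounds are summable, and $\vp(t_i)\to\vp(t)$ in $W$. Hence
$\|\vp(t)\|_\infty\le CM^{7/12}$. Taking the supremum over $t$, we find
$M\le CM^{7/12}$, that is, $M\le C$.

It follows that $\|-Ag(\vp)+\mu+R\|_X\le C(1+\|\vp\|_W)$. By \eqref{mild} and
\eqref{E},
\[
\|\vp(t)\|_W\le C+C\int_0^t(t-s)^{-7/8}\|\vp(s)\|_W\dd s .
\]
An exponential weight, as in the proof of Theorem~\ref{local}, gives
$\|\vp\|_{C^0([0,T];W)}\le C$. Together with \eqref{est1}, this is the asserted
bound.

\step{Conclusion of the proof}
Given $u\in\cM$, replace $(\vp_0,\sigma_0,u)$ by
\[
\bigl(s\vp_0,\ s\sigma_0+(1-s)F'(0),\ su\bigr),\qquad 0\le s\le1 .
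\]
For $s=0$ there is the constant solution $(0,F'(0),F'(0))$. The set of those $s$
for which a solution exists is open in $[0,1]$ by Theorem~\ref{local}(ii). On this
set the solution is a Lipschitz function of $s$ with values in $\cX$, by the a
priori bound and \eqref{lip}. So we can pass to the limit in \eqref{mild}, and the
set is also closed. Hence it contains $s=1$.
\end{proof}

\section{Differentiability of the control-to-state mapping}

For $u\in\cO$, let $\cS(u):=(\vp,\mu,\sigma)$ be the solution, and let
$\cS_1(u):=\vp$. Given $\bu\in\cO$ with state $(\bp,\bmu,\bs)$, we put
\begin{equation}\label{abc}
a:=F''(\bp)-1,\qquad b:=P'(\bp)(\bs-\bmu),\qquad c:=P(\bp).
\end{equation}
Then $a,c\in C^0([0,T];W^{1,6}(\Omega))$ and $b\in L^\infty(0,T;L^1(\Omega))$. The
linearized system in the direction $h\in\cM$ is
\[
\pt\xi-\Delta\eta=\dot R,\qquad \eta=-\Delta\xi+F''(\bp)\xi,\qquad
\pt\rho-\Delta\rho=-\dot R+h,
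\]
where $\dot R:=b\xi+c(\rho-\eta)$, with zero Neumann and initial data. Its integral
form is
\begin{equation}\label{lin}
\xi=\cE\bigl(-A(a\xi)+\eta+\dot R\bigr),\qquad \eta=A\xi+a\xi,\qquad
\rho=\cK(h-\dot R).
\end{equation}

\begin{theorem}\label{diff}
Assume {\rm (H3)}.
\begin{enumerate}
\item[\rm(i)] The mapping
\[
\cS:\cO\subset\cM\to C^0([0,T];W)\times C^0([0,T];H)\times L^\infty(0,T;L^1(\Omega))
\]
is continuously Fr\'echet differentiable, and $D\cS(\bu)h=(\xi,\eta,\rho)$ is the
unique solution of \eqref{lin} in this space. If $F\in C^{n+2}(\RR)$ and
$P\in C^n(\RR)$, then $\cS$ is of class $C^n$.
\item[\rm(ii)] If $u_i\to u\in\cO$ weakly star in $\cM$, then $u_i\in\cO$ for large
$i$, and $\cS_1(u_i)\to\cS_1(u)$ strongly in $C^0([0,T];W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The argument in the proof of Theorem~\ref{local} shows that $\cN$ is of class
$C^n$ if $F\in C^{n+2}(\RR)$ and $P\in C^n(\RR)$, with $n\ge1$. By the implicit
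function theorem, so is the map $w\mapsto(\vp,\vt)$. The map $u\mapsto w_u$ is affine
and continuous from $\cM$ into $L^\infty(0,T;L^1(\Omega))\subset\cZ$. Hence $\cS$ is
of class $C^n$. Differentiating \eqref{mild} gives \eqref{lin}, which is uniquely
solvable because $I-\cN'$ is invertible.

(ii) By Theorem~\ref{local}(ii), it suffices to show that $\cK u_i\to\cK u$ in
$\cZ$. For $z=(y,\tau)\in\bQ$, let $\Gamma_z:=\cK\delta_z$. If $z_i\to z$, then
$\Gamma_{z_i}\to\Gamma_z$ almost everywhere. The norms
$\|\Gamma_{z}\|_{L^1(Q)}=T-\tau$ converge as well, so the convergence holds in
$L^1(Q)$. Since $\|\Gamma_z(t)\|_1\le1$, it also holds in $\cZ$. Thus
$z\mapsto\Gamma_z$ is continuous from $\bQ$ into $\cZ$. Using partitions of unity,
we approximate this map uniformly by finite sums $\sum_l\zeta_l(z)v_l$ with
$\zeta_l\in C^0(\bQ)$ and $v_l\in\cZ$. The claim follows, because
$\cK u_i=\int_{\bQ}\Gamma_z\dd u_i(z)$ and $(u_i)$ is bounded in $\cM$.
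\end{proof}

\section{The optimal control problem}

\paragraph{Existence.} We regard {\bf (CP)} as the minimization of
$\widetilde{\cal J}(u):=\Phi(\cS_1(u))+j(u)$ over $\cO$.

\begin{theorem}\label{exist}
Assume {\rm (H1)--(H3)}. Suppose that either {\rm (H4)} holds, or {\rm (H5)} holds
and $\dom j\subset L^2(Q)$. Then {\bf (CP)} has a solution.
\end{theorem}

\begin{proof}
In both cases $\dom j\subset\cO$. By (H2), a minimizing sequence has a subsequence
that converges weakly star to some $\bu\in\dom j$. By Theorem~\ref{diff}(ii), the
tumor fractions converge uniformly to $\cS_1(\bu)$. Since $\Phi$ is continuous on
$C^0(\bQ)$ and $j$ is lower semicontinuous, $\bu$ is optimal.
\end{proof}

\paragraph{The adjoint system and first-order conditions.}
Let $\bu\in\cO$ and $\lambda\in\cM$. In the notation \eqref{abc}, the adjoint
system is
\begin{align}
&-\pt p+\Delta q-F''(\bp)q+b(r-p)=\lambda,\qquad q=\Delta p-c(p-r),\label{ad1}\\
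&-\pt r-\Delta r=c(p-r),\label{ad2}
\end{align}
with Neumann conditions and $r(T)=0$. The part of $\lambda$ on $\bO\times\{T\}$
plays the role of the final value of $p$. Precisely, a solution is a triple with
$p,r\in L^1(0,T;W)$ and $q=\Delta p-c(p-r)$ such that
\begin{align*}
\int_Q\bigl[p\,\pt v+q(\Delta v-F''(\bp)v)+b(r-p)v\bigr]&=\int_{\bQ}v\dd\lambda,\\
\int_Q\bigl[r(\pt v-\Delta v)-c(p-r)v\bigr]&=0
\end{align*}
for all $v\in C^1([0,T];D(A^2))$ with $v(0)=0$. Below, $C^{1/2,1/4}(\bQ)$ is the
space of functions that are H\"older continuous with exponent $1/2$ in space and
$1/4$ in time.

\begin{theorem}\label{adj}
Assume {\rm (H3)} and let $\bu\in\cO$. For every $\lambda\in\cM$, the system
\eqref{ad1}--\eqref{ad2} has a unique solution, and
\begin{equation}\label{adest}
\|p\|_{L^1(0,T;W)}+\|r\|_{L^1(0,T;W)}+\|r\|_{C^{1/2,1/4}(\bQ)}\le C\|\lambda\|_{\cM}
\end{equation}
with $C$ independent of $\lambda$. Moreover,
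\begin{equation}\label{dual}
\int_{\bQ}D\cS_1(\bu)h\dd\lambda=\int_{\bQ}r\dd h\qquad\forall\,h\in\cM .
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
z:=c(p-r),\qquad \psi:=-aAp+(A+a)(p-z)+b(p-r).
\]
Since $q=p-Ap-z$, equation \eqref{ad1} reads $-\pt p+A^2p=\lambda+\psi$. Testing
with eigenfunctions shows that the adjoint system is equivalent to
\begin{align}
p(t)&=\int_{\bO\times(t,T]}E(\tau-t)\delta_x\dd\lambda(x,\tau)
 +\int_t^TE(\tau-t)\psi(\tau)\dd\tau,\label{pm}\\
r(t)&=\int_t^Te^{(\tau-t)\Delta}z(\tau)\dd\tau .\label{rm}
\end{align}

\step{Existence and uniqueness}
The regularity of $a$, $b$ and $c$ gives, almost everywhere in $(0,T)$,
\begin{equation}\label{psi}
\|\psi\|_X+\|z\|_{W^{1,6}(\Omega)}\le C\bigl(\|p\|_W+\|r\|_W\bigr).
\end{equation}
By \eqref{E}, the first term on the right of \eqref{pm} has norm at most
$C\|\lambda\|_{\cM}$ in $L^1(0,T;W)$. By \eqref{E}, \eqref{heat} and \eqref{psi},
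the other two integrals in \eqref{pm}--\eqref{rm} are bounded in $W$ by
\[
C\int_t^T(\tau-t)^{-7/8}\bigl(\|p(\tau)\|_W+\|r(\tau)\|_W\bigr)\dd\tau .
\]
So they define a linear contraction on $L^1(0,T;W\times W)$ with the weight
$e^{-\omega(T-t)}$, if $\omega$ is large. This gives a unique solution and the
first two bounds in \eqref{adest}.

\step{H\"older estimate}
We may assume that $\|\lambda\|_{\cM}=1$. By \eqref{rm}, \eqref{psi} and
\eqref{holder}, we have $\|r(t)\|_{C^{1/2}(\bO)}\le C$ for all $t$. By \eqref{pm}
and \eqref{E},
\[
\|p(t)\|_\infty\le C\int_{(t,T]}(\tau-t)^{-3/4}\dd\widehat\lambda(\tau),
\]
where $\widehat\lambda$ is the sum of the time marginal of $|\lambda|$ and of
$\|\psi(\tau)\|_X\dd\tau$. The mass of $\widehat\lambda$ is at most $C$. Hence
$\int_I\|z\|_\infty\le C|I|^{1/4}$ for every interval $I\subset(0,T)$. Now
\[
r(t)-r(t+k)=(e^{k\Delta}-I)\,r(t+k)+\int_t^{t+k}e^{(\tau-t)\Delta}z(\tau)\dd\tau ,
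\]
and \eqref{holder} yields $\|r(t)-r(t+k)\|_\infty\le Ck^{1/4}$.

\step{Duality}
Let $(\xi,\eta,\rho)=D\cS(\bu)h$. Then $\xi=\cE f$, where
$f:=-A(a\xi)+\eta+\dot R$ belongs to $L^\infty(0,T;X)$. Pair \eqref{pm} with $f$
and use the symmetry of $E(t)$. Fubini's theorem applies by \eqref{E}, and gives
\[
\int_{\bQ}\xi\dd\lambda+\int_0^T\langle\psi,\xi\rangle=\int_0^T\langle f,p\rangle ,
\]
with the pairing between $W'$ and $W$. We insert $\psi$ and $f$ and use
$(A+a)\xi=\eta$. This yields
\[
\int_{\bQ}\xi\dd\lambda=\int_Q\bigl[z\eta-b(p-r)\xi+\dot Rp\bigr]
=\int_Q\bigl[z\rho+\dot Rr\bigr],
\]
because $\dot R(p-r)=b(p-r)\xi+z(\rho-\eta)$. Finally, $z\in L^1(0,T;C^0(\bO))$, and
\eqref{rm} holds at every point of $\bQ$ for the continuous function $r$. Since
$\rho=\cK(h-\dot R)$, Fubini's theorem gives
$\int_Qz\rho=\int_{\bQ}r\dd h-\int_Q\dot Rr$. This proves \eqref{dual}.
\end{proof}

We call $\bu\in\cO\cap\dom j$ \emph{locally optimal} if, for every $v\in\dom j$,
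we have $\widetilde{\cal J}(\bu+s(v-\bu))\ge\widetilde{\cal J}(\bu)$ for all small
$s>0$. Local minimizers with respect to any norm have this property. We can now
state the main result.

\begin{theorem}\label{foc}
Assume {\rm (H1)--(H3)}, and let $\bu$ be locally optimal, with state
$(\bp,\bmu,\bs)$. Then there are measures $\lambda_Q$ on $\bQ$ and $\lambda_\Omega$
on $\bO$, of total variation at most one, with the following properties. If
$\gamma_Q>0$, respectively $\gamma_\Omega>0$, then
\begin{equation}\label{sub}
\begin{aligned}
\int_{\bQ}(\bp-\vp_Q)\dd\lambda_Q&=\max_{\bQ}|\bp-\vp_Q|,\\
\int_{\bO}(\bp(T)-\vp_\Omega)\dd\lambda_\Omega&=\max_{\bO}|\bp(T)-\vp_\Omega| .
\end{aligned}
\end{equation}
Moreover, the solution $(p,q,r)$ of \eqref{ad1}--\eqref{ad2} for
\begin{equation}\label{lam}
\lambda:=\beta_Q(\bp-\vp_Q)+\gamma_Q\lambda_Q
+\bigl(\beta_\Omega(\bp(T)-\vp_\Omega)+\gamma_\Omega\lambda_\Omega\bigr)\otimes\delta_T
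\end{equation}
satisfies $r\in C^{1/2,1/4}(\bQ)$ and
\begin{equation}\label{vi}
\int_{\bQ}r\dd(v-\bu)+j(v)-j(\bu)\ge0\qquad\forall\,v\in\cM .
\end{equation}
\end{theorem}

\begin{proof}
For $v\in\dom j$, put $\xi_v:=D\cS_1(\bu)(v-\bu)$. The functional $\Phi$ is convex
and locally Lipschitz continuous on $C^0(\bQ)$. By Theorem~\ref{diff}, as
$s\searrow0$,
\[
0\le\widetilde{\cal J}(\bu+s(v-\bu))-\widetilde{\cal J}(\bu)
\le s\bigl[\Phi(\bp+\xi_v)-\Phi(\bp)+j(v)-j(\bu)\bigr]+o(s).
\]
So the bracket is nonnegative. Hence the convex subsets
\begin{gather*}
\{(\xi,y):y>\Phi(\bp+\xi)-\Phi(\bp)\},\\
\{(\xi_v,y):v\in\dom j,\ y\le j(\bu)-j(v)\}
\end{gather*}
of $C^0(\bQ)\times\RR$ are disjoint. The first is open, so a closed hyperplane
separates them. The hyperplane contains $(0,0)$, which lies in both closures. It is
not vertical, because the first set projects onto all of $C^0(\bQ)$. Thus there is
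$\lambda\in\cM$ such that
\[
\int_{\bQ}\xi\dd\lambda\le\Phi(\bp+\xi)-\Phi(\bp),\qquad
\int_{\bQ}\xi_v\dd\lambda\ge j(\bu)-j(v)
\]
for all $\xi\in C^0(\bQ)$ and $v\in\dom j$. The first inequality says that
$\lambda\in\partial\Phi(\bp)$. The sum and chain rules for continuous convex
functions, and the formula for the subdifferential of a norm, give
\eqref{sub}--\eqref{lam}. By \eqref{dual}, the second inequality is \eqref{vi}.
\end{proof}

\begin{remark}
Unless the corresponding error vanishes identically, \eqref{sub} means that
$\lambda_Q$ and $\lambda_\Omega$ have total variation one, are carried by the
points of largest error, and have the sign of the error there. The proof of
\eqref{vi} with some $\lambda\in\partial\Phi(\bp)$ works for every continuous
convex $\Phi$ on $C^0(\bQ)$. It therefore also covers essential suprema with
bounded discontinuous targets.
\end{remark}

\begin{corollary}\label{cor}
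In the situation of Theorem~\ref{foc}, the following hold.
\begin{enumerate}
\item[\rm(i)] If $j=j_{\rm box}$, then $\int_Q(r+\beta_u\bu)(v-\bu)\ge0$ for all
$v\in\dom j$. If also $\beta_u>0$, then
\[
\bu=\max\{u_{\min},\min\{-r/\beta_u,u_{\max}\}\}\quad\text{a.e. in }Q,
\]
so that $\bu\in C^{1/2,1/4}(\bQ)$ whenever $u_{\min}$ and $u_{\max}$ lie in this
space.
\item[\rm(ii)] Let $j=j_{\rm dose}$ and $r^*:=\max_{\bQ}|r|$. Then $\bu^+$ is
carried by $\{r=-r^*\}$ and $\bu^-$ by $\{r=r^*\}$. Moreover, $\bu=0$ if
$r^*<\kappa$, and $\|\bu\|_{\cM}=B$ if $r^*>\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), insert $\bu+s(v-\bu)$ in \eqref{vi}, divide by $s$ and let $s\searrow0$.
For $\beta_u>0$, the resulting inequality characterizes the projection of
$-r/\beta_u$ onto $\dom j$. In (ii), $\bu$ minimizes
$\int_{\bQ}r\dd v+\kappa\|v\|_{\cM}$ over $\|v\|_{\cM}\le B$. Comparison with
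measures of the same norm gives $\int_{\bQ}r\dd\bu=-r^*\|\bu\|_{\cM}$, which is the
assertion on $\bu^\pm$. It follows that $\|\bu\|_{\cM}$ minimizes
$s\mapsto(\kappa-r^*)s$ on $[0,B]$.
\end{proof}

Under (H5) and for $\gamma_Q=\gamma_\Omega=0$, our adjoint state coincides with
that of \cite{CGRS}, by uniqueness. The inequality in (i) is then
\cite[Thm.~4.3]{CGRS}.

\begin{remark}\label{sharp}
The dimension and the parabolic H\"older exponent are both optimal. Let
$F\equiv0$, $P\equiv1$, $\vp_0=\sigma_0=0$ and $u=\delta_{(y,0)}$, where $y$ is an
interior point of a bounded smooth domain in $\RR^d$. Let $(\omega_i,e_i)$ be the
normalized Neumann eigenpairs of $-\Delta$. Then
$\vp(y,t)=\sum_ie_i(y)^2\chi_1(\omega_i,t)$, where
\[
\chi_1'=-(\omega^2+\omega)\chi_1+\chi_2,\qquad
\chi_2'=\omega\chi_1-(\omega+1)\chi_2,\qquad(\chi_1,\chi_2)(0)=(0,1).
\]
This system is cooperative, so $\chi_1\ge0$ and $\chi_2\ge e^{-(\omega+1)t}$. For
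$t\le1$ and $\omega\le1/t$, it follows that
\[
\chi_1(\omega,t)\ge e^{-2}\int_0^te^{-\omega^2s}\dd s\ge e^{-3}\min\{t,\omega^{-2}\}.
\]
By the local Weyl law, $\sum_{\omega_i\le\Lambda}e_i(y)^2\sim c_d\Lambda^{d/2}$ as
$\Lambda\to\infty$, with $c_d>0$. For $d=4$, summation over
$t^{-1/2}\le\omega_i\le t^{-1}$ gives $\vp(y,t)\ge C^{-1}\log(1/t)$ for small $t$,
so $\vp$ is unbounded. For $d=3$, summation over $\omega_i\le t^{-1/2}$ gives
$\vp(y,t)\ge C^{-1}t^{1/4}$. Taking $\lambda=\delta_{(y,T)}$ and
$h=\delta_{(y,T-t)}$ in \eqref{dual}, we find $r(y,T-t)\ge C^{-1}t^{1/4}$, whereas
$r(y,T)=0$. So the exponent $1/4$ in time in Theorem~\ref{adj} cannot be increased.
\end{remark}

\paragraph{Singularity of optimal doses.}
For a measure $\fm$, let $\fm^{\rm a}$ be the density of its absolutely continuous
part. The next lemma is a parabolic counterpart of a theorem of Ambrosio, Ponce and
Rodiac for the Laplacian \cite[Thm.~1.1]{APR}. We prove it by an iteration at
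density points, of the kind used in \cite{FG}.

\begin{lemma}\label{level}
Let $\cL:=\pm\pt+(-\Delta)^\ell$ with $\ell\in\{1,2\}$. Let $v\in L^1(Q)$, and
suppose that $\cL v=\fm$ in the sense of distributions, where $\fm$ is a finite
measure on $Q$. Then, for each $v_0\in\RR$, we have $\fm^{\rm a}=0$ almost
everywhere on $\{v=v_0\}$.
\end{lemma}

\begin{proof}
We may take $v_0=0$ and the sign $+$. Put
$U_\eps:=\{|x|<\eps,\ |t|<\eps^{2\ell}\}$. The fundamental solution $\Gamma_\ell$
of $\cL$ is smooth away from the origin, so $\cL$ is hypoelliptic. Moreover,
$\Gamma_\ell\in L^{3/2}_{\rm loc}(\RR^4)$, because
$\int_{\RR^3}|\Gamma_\ell(x,t)|^{3/2}\dd x=Ct^{-3/(4\ell)}$ for $t>0$. If
$\cL\tilde v=\tilde\fm$ in $U_1$, then $\tilde v-\Gamma_\ell*(\tilde\fm|_{U_1})$
solves the homogeneous equation there. The interior estimate for that equation and
Young's inequality give
\begin{equation}\label{int}
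\|\tilde v\|_{L^{3/2}(U_{1/2})}\le
C\bigl(\|\tilde v\|_{L^1(U_1)}+|\tilde\fm|(U_1)\bigr).
\end{equation}

The translates of the sets $U_\eps$ are the balls of a metric for which Lebesgue
measure is doubling. So the differentiation theorem for measures holds for them.
Given $(x_0,t_0)\in Q$, put
\[
v_\eps(x,t):=\eps^{-2\ell}v(x_0+\eps x,t_0+\eps^{2\ell}t).
\]
For almost every $(x_0,t_0)\in\{v=0\}$, the following hold as $\eps\searrow0$: the
Lebesgue measure of $U_1\cap\{v_\eps\ne0\}$ tends to zero, and $\cL v_\eps$ tends to
the constant $\fm^{\rm a}(x_0,t_0)$ in total variation on $U_1$. By scaling,
H\"older's inequality and \eqref{int},
\begin{align*}
\|v_{\eps/2}\|_{L^1(U_1)}&=2^{3+4\ell}\|v_\eps\|_{L^1(U_{1/2})}\\
&\le C\,|U_1\cap\{v_\eps\ne0\}|^{1/3}\bigl(\|v_\eps\|_{L^1(U_1)}+1\bigr).
\end{align*}
Hence $v_\eps\to0$ in $L^1(U_1)$ along $\eps=2^{-i}$. Then $\cL v_\eps\to0$ in
distributions, so $\fm^{\rm a}(x_0,t_0)=0$.
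\end{proof}

\begin{theorem}\label{sing}
Assume {\rm (H1)} and {\rm (H3)}, with $P\in C^2(\RR)$, $\beta_Q>0$ and
$j=j_{\rm dose}$. Let $\bu$ be locally optimal.
\begin{enumerate}
\item[\rm(i)] We have $\bu^{\rm a}=0$ almost everywhere on
$\{P(\bp)\ne0,\ \bp\ne\vp_Q\}$.
\item[\rm(ii)] If $\vp_Q$ is constant, then $\bu^{\rm a}=0$ almost everywhere on
$\{P(\bp)\ne0\}$. In particular, if also $P>0$, then $\bu$ is singular with respect
to Lebesgue measure.
\item[\rm(iii)] Suppose that $\vp_Q$ is constant, $\vp_0\not\equiv\vp_Q$, $P>0$,
$\kappa=0$, and {\rm (H4)} holds. Then $\|\bu\|_{\cM}=B$. The infimum of
$\widetilde{\cal J}$ over $L^1(Q)$ equals its minimum over $\cM$, and it is not
attained in $L^1(Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\lambda$ and $(p,q,r)$ from Theorem~\ref{foc}. By Corollary~\ref{cor}(ii),
$\bu$ is carried by at most two level sets of $r$. It therefore suffices to study
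the set
\[
Z:=\{(x,t)\in Q:r(x,t)=r_0,\ c(x,t)\ne0\}
\]
for a fixed $r_0\in\RR$. Identities on $Z$ are meant almost everywhere. Besides
Lemma~\ref{level}, we use on time slices the classical fact that the second
derivatives of a function in $H^2(\Omega)$ vanish almost everywhere on each of its
level sets.

(i) Since $P\in C^2(\RR)$ and $H^2(\Omega)$ is an algebra, $z=c(p-r)$ belongs to
$L^1(0,T;H^2(\Omega))$. Lemma~\ref{level}, applied to \eqref{ad2}, gives $z=0$ on
$Z$. Hence $p=r_0$ on $Z$. It follows that $\Delta p=\Delta z=0$, and so $q=0$,
on $Z$. By \eqref{ad1},
\[
-\pt p+\Delta^2p=\lambda+\Delta z+F''(\bp)q+b(p-r)\quad\text{in }Q .
\]
The last three terms are integrable and vanish on $Z$. So Lemma~\ref{level}, with
$\ell=2$, gives
\[
\beta_Q(\bp-\vp_Q)+\gamma_Q\lambda_Q^{\rm a}=0\quad\text{on }Z .
\]
By \eqref{sub}, we have $\gamma_Q(\bp-\vp_Q)\lambda_Q^{\rm a}\ge0$. Multiplying by
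$\bp-\vp_Q$ and using $\beta_Q>0$, we obtain
\begin{equation}\label{track}
\bp=\vp_Q\quad\text{on }Z .
\end{equation}
This proves (i).

(ii) Let $\vp_Q$ be constant. Both $\bp$ and $F'(\bp)$ lie in
$L^\infty(0,T;H^2(\Omega))$. By \eqref{track}, $\Delta\bp=\Delta F'(\bp)=0$ on $Z$,
and so $\bmu=F'(\vp_Q)$ on $Z$. Apply Lemma~\ref{level} to
\[
\pt\bp+\Delta^2\bp=\Delta F'(\bp)+c(\bs-\bmu).
\]
This gives $c(\bs-\bmu)=0$ on $Z$. Hence $\bs$ equals the constant $F'(\vp_Q)$ on
$Z$. A last application of the lemma, now to \eqref{ss2}, gives
$\bu^{\rm a}=c(\bs-\bmu)=0$ on $Z$.

(iii) If $r\equiv0$, then $Z=Q$ for $r_0=0$. By \eqref{track} and continuity, this
forces $\vp_0\equiv\vp_Q$, which is excluded. So $r^*>0=\kappa$, and
$\|\bu\|_{\cM}=B$ by Corollary~\ref{cor}(ii). Every measure of norm at most $B$ is
the weak star limit of a sequence of functions of $L^1(Q)$ norm at most $B$. By
Theorems~\ref{global}, \ref{diff}(ii) and \ref{exist}, the infimum over $L^1(Q)$
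therefore equals the minimum over $\cM$. A minimizer in $L^1(Q)$ would be optimal
in $\cM$. It would then be a singular measure of norm $B>0$, which is impossible.
\end{proof}

\end{document}
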